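# Sparse recovery below the ℓ¹ threshold with non-convex generalized gamma hyperpriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of data that the iterative alternating sequential (IAS) algorithm needs when the hyperprior is non-convex. The data are $m$ Gaussian measurements of a fixed $k$-sparse vector in $\mathbb R^n$. The hyperprior is a generalized gamma distribution with any exponent $r<1$, and its scale decreases slowly and geometrically during the iteration. Let $x_{(1)}\ge\dots\ge x_{(k)}$ be the moduli of the nonzero entries, let $\kappa=\max_j\sum_{i\ge j}x_{(i)}^2/x_{(j)}^2\le k$, and let $L=\max\{L_0,2\log(n/m)\}$, where $L_0$ is a large constant depending on $r$ and $\varepsilon$. We prove that the iterates converge to the signal if
$$m\ge(1+\varepsilon)(k+L\kappa)+(\log L)^6\sqrt{kL\kappa},$$
with probability tending to one as $n\to\infty$ with $m\ge(\log n)^4$. A suitable Tikhonov parameter is used when $n/m$ is not large. For $n/k\to\infty$ and $k\ge(\log n)^4$, a fraction $\kappa/k+o(1)$ of the data required by ℓ¹ minimization therefore suffices, about $0.214$ for Gaussian amplitudes. If the amplitudes are spread over sufficiently many octaves, $(1+\varepsilon)k$ measurements suffice at every ratio $n/m$. The recovery is stable under Gaussian noise.

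---

Conditionally Gaussian priors with generalized gamma hyperpriors promote sparsity while reducing the computation to a sequence of least squares problems. Calvetti, Pragliola, Somersalo and Strang [3] showed that the maximum a posteriori (MAP) objective is convex for exponents $r\ge1$, and is convex within a certain radius for $r<1$. In their computed examples, the non-convex models found the support more aggressively, at the risk of ending in a local minimum. They asked when the iterates stay within the convexity radius, and how the convexity properties can be exploited. Behind both questions lies a more basic one: does giving up convexity let the algorithm recover a signal from fewer data?

The convex benchmark is known. For $r=1$, a limit of the MAP estimate is the ℓ¹ penalized solution [4]. When $n/k\to\infty$, ℓ¹ minimization needs $(2+o(1))k\log(n/k)$ Gaussian measurements, whatever the amplitudes [1, 8]. Chartrand and Yin [5] observed that non-convex reweighted least squares with a decreasing smoothing parameter needs markedly fewer. The convergence theorems for such iterations are local in the non-convex case [6, 14], while the global linear rate in [12] concerns ℓ¹. A related continuation method is analyzed under isometry conditions in [13].

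Gains from unequal amplitudes have been proved for other methods. Two-step reweighted ℓ¹ minimization improves the ℓ¹ threshold for certain amplitude distributions [11]. Sparse Bayesian learning succeeds when consecutive amplitudes are separated by large factors that depend on the matrix [17]. Message passing tuned to a known amplitude distribution has a distribution-dependent threshold [16]. The closest result is that of Fletcher, Rangan and Goyal [9]. They obtain a bound of the form $k+C\kappa\log n$, with essentially our $\kappa$, for a sequential greedy method that is told the ranking of the amplitudes.

We show that the IAS algorithm with continuation attains the leading order $k+2\kappa\log(n/m)$ without being told the sparsity, the amplitudes or their ranking. This holds unless the two terms are within a power of $\log L$ of each other, in which case we lose such a power. We know of no earlier guarantee for this iteration with fewer data than ℓ¹ minimization requires. The proof rests on the observation that the convexity radius of [3] acts as an activation threshold, so that the algorithm behaves like a stagewise greedy method [7]. Wrongly activated components may remain active, and the main task is to show that they do not multiply.

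The paper is organized as follows. Section 1 introduces the algorithm and the activation threshold. Section 2 states the recovery theorem, Section 3 contains the Gaussian estimates, and Section 4 completes the proof. Examples are given in Section 5.

## 1. Hierarchical model and continuation

Consider the observation model
$$b=\mathsf Ax^*+e,\qquad e\sim\mathcal N(0,\sigma^2\mathsf I),\quad\sigma\ge0,$$
where $\mathsf A\in\mathbb R^{m\times n}$, $m\le n$, has independent $\mathcal N(0,1/m)$ entries and is independent of $e$. Its columns are $a_1,\dots,a_n$. The vector $x^*$ is fixed, with support $S$ of cardinality $k$.

### 1.1. The algorithm

In the model of [3], $x_j\sim\mathcal N(0,\theta_j)$, and $\theta_j$ is generalized gamma with parameters $(r,\beta,\vartheta)$. Put $\eta=r\beta-3/2$, and assume that either $0<r<1$ and $\eta>0$, or $r<0$. Let
$$\theta_{\min}=\vartheta(\eta/r)^{1/r},\qquad s^2=2|\eta|\theta_{\min}.$$
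The variance update [3, equation (18)] then reads $\theta_j=\theta_{\min}w(|x_j|/s)$, where $w=w(y)\ge1$ solves
$$y^2=w\,|w^r-1|.\tag{1}$$

Let $\mu\ge0$ be the noise variance used in the likelihood, divided by $\theta_{\min}$. At each iteration we multiply both $\vartheta$ and this noise variance by $q^2<1$. For $0<r<1$, one may equivalently keep the noise variance and $\theta_{\min}$ fixed and multiply $\eta$ by $q^2$. The IAS algorithm becomes
$$x^{t+1}=\mathsf W_t\mathsf A^{\mathsf T}\lambda^t,\qquad(\mathsf A\mathsf W_t\mathsf A^{\mathsf T}+\mu\mathsf I)\lambda^t=b,\qquad\mathsf W_t=\operatorname{diag}\big(w(|x_j^t|/s_t)\big),\tag{2}$$
with $s_t=q^ts_0$ and $x^0=0$. For $\mu=0$, the data are fitted exactly.

We call a function $w:[0,\infty)\to[1,\infty)$ *admissible* if it is continuous and nondecreasing, and
$$cy^a\le w(y)\le1+Cy^2\quad\text{for some }a>1\text{ and }c,C>0.$$
For such a function, let $\bar c=\max_y y/w(y)$, and let $\bar y$ be a maximizer. The weights $(1+y^2)^{1-p/2}$, $0\le p<1$, of [5, 6] are admissible.

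**Lemma 1.1.** *The function defined by (1) is admissible. Moreover, $\bar y$ is the convexity radius: at $|x_j|=\bar ys$, the ratio $\theta_j/\vartheta$ equals the bound $\big(\eta/(r(1-r))\big)^{1/r}$ of* [3, Theorem 4.1].

*Proof.* The right side of (1) increases with $w$. It behaves like $|r|(w-1)$ near $w=1$, and like $w^{2/a}$ at infinity, with $a=2/(1+r)$ for $r>0$ and $a=2$ for $r<0$. Finally, $(y/w)^2=|w^{r-1}-w^{-1}|$ is maximal when $(1-r)w^r=1$. □

### 1.2. The activation threshold

Define
$$\gamma=\frac nm+\mu,\qquad\rho^t=\gamma\lambda^t,\qquad c^t=\mathsf A^{\mathsf T}\rho^t,\qquad\tau_t=\gamma\bar cs_{t+1},$$
and put $y_j^t=|x_j^t|/s_t$ and $v_j^t=(w(y_j^t)-1)/\gamma$. Then (2) gives
$$y_j^{t+1}=\bar c\,w(y_j^t)\,|c_j^t|/\tau_t.\tag{3}$$

**Lemma 1.2.** *Let $w$ be admissible.*

*(a) If $y_j^t\le\bar y$ and $|c_j^t|\le\tau_t$, then $y_j^{t+1}\le\bar y|c_j^t|/\tau_t\le\bar y$.*

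*(b) For $0<\delta'<1$ there are constants $C_0,c>0$ such that the following holds for large $\gamma$ and $T\ge C_0\log\log\gamma$. If*
$$|c_j^s|\ge\frac{g_s}{1+v_j^s},\qquad g_s\ge(1+\delta')\tau_s,\qquad t-T\le s<t,$$
*then $y_j^t\ge c\gamma g_{t-1}/\tau_{t-1}$.*

*Proof.* Part (a) follows from (3) and $\bar cw(\bar y)=\bar y$.

For (b), as long as $w(y_j^s)\le\delta'\gamma/4$, formula (3) gives
$$y_j^{s+1}\ge(1+\delta'/2)\,\bar cw(y_j^s)\ge\max\{\bar c,\ (1+\delta'/2)y_j^s,\ c(y_j^s)^a\}.$$
Thus $y_j^s$ exceeds any given constant after boundedly many steps, and its logarithm then grows geometrically. Hence $w(y_j^s)>\delta'\gamma/4$ within $O(\log\log\gamma)$ steps. Whenever this inequality holds, (3) gives $y_j^{s+1}\ge c\gamma g_s/\tau_s$. Then $w(y_j^{s+1})\ge c\gamma^a$, so the inequality persists. □

## 2. The recovery theorem

Let $x^*_{\le h}$ be the vector obtained by keeping the entries of $x^*$ of modulus at most $h$. The quantity in the abstract is
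$$\kappa(x^*)=\sup_{h>0}\|x^*_{\le h}\|^2/h^2.$$
It equals $k$ only if all nonzero entries have the same modulus.

**Theorem 2.1.** *Let $w$ be admissible and $0<\varepsilon\le1$. There are constants $L_0,C,c>0$, depending only on $w$ and $\varepsilon$, with the following property. Choose $L$, $\mu$ and $q$ so that*
$$L\ge\max\{L_0,2\log(n/m)\},\qquad e^{L/2}\le\gamma\le e^{L^2},\qquad q=1-\ell^{-2},\quad\ell=\log L,$$
*and choose $s_0$, as a function of $b$, so that $\tau_0\ge4\|b\|$. Suppose that $\kappa\ge m/L^2$ and $h_0\ge0$ satisfy*
$$\|x^*_{\le h}\|^2+m\sigma^2\le\kappa h^2\quad\text{for all }h\ge h_0,\tag{4}$$
$$m\ge(1+\varepsilon)(k+L\kappa)+\ell^6\sqrt{kL\kappa}.\tag{5}$$
*Then, with probability at least $1-Cm^6e^{-cm/L^2}$, the following hold for every $t$ with $\tau_t\ge h_0$.*

*(a) $\|x^{t+1}-x^*\|\le C\sqrt\kappa\,\tau_t$.*

*(b) All but at most $m/(L\ell^5)$ of the indices $j\notin S$ satisfy $y_j^s\le\bar y$ for all $s\le t+1$.*

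*In particular, if $\sigma=0$ and $h_0=0$, then $x^t\to x^*$ geometrically.*

If $n/m$ is large, we may take $L=2\log(n/m)$ and $\mu=0$. Otherwise, we may take $L=L_0$ and $\mu=e^{L/2}-n/m$. The restriction $\kappa\ge m/L^2$ is harmless: raising $\kappa$ to this value preserves (5), with $\varepsilon/2$ in place of $\varepsilon$, when $L_0$ is large. Part (b) is a componentwise form of the stable convexity discussed in [3, Section 4.1].

We now fix notation for the proof. Constants $C,c$ depend only on $w$ and $\varepsilon$, and $L_0$ is taken sufficiently large. We may assume that $m/L^2$ is large, since otherwise the probability bound is void. Put
$$\delta=\frac\varepsilon{20},\quad\omega_*=1-\frac km,\quad\alpha=\frac{\kappa\ell^3}m,\quad\chi=\ell^{-5},\quad f=\frac{\chi m}L,\quad\Theta=\ell^2\alpha(k+\kappa).$$
Condition (5) implies $\sqrt m\ge\sqrt k+\sqrt{(1+\varepsilon)L\kappa}$ and $kL\kappa\le m^2\ell^{-12}$. Therefore
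$$\omega_*\ge\frac\varepsilon2,\qquad(1+\varepsilon)L\kappa\le\omega_*^2m,\qquad\frac{\ell^3}{L^2}\le\alpha\le\frac{\ell^3}L,\qquad\ell\Theta\le\frac{2f}\ell.\tag{6}$$

We treat the noise as an extra column. Write $e=x_0^*a_0$, where $x_0^*=\sigma\sqrt m$ and $a_0\sim\mathcal N(0,\mathsf I/m)$. With $\bar{\mathsf A}=[a_0,\mathsf A]$ and $x^*$ extended by this entry, we have $b=\bar{\mathsf A}x^*$. Complements $P^c$ include the index $0$, while all other index sets, including $S^c$, lie in $\{1,\dots,n\}$. Restricted vectors are padded with zeros when needed.

Define the large entries and the intermediate entries at time $t$ by
$$h_t=(1+\delta)\tau_t/\omega_*,\qquad P_t=\{i:|x_i^*|>h_t\},\qquad B_t=\{i:\delta\tau_t<|x_i^*|\le h_t\},$$
and let
$$R_t=\|x^*_{P_t^c}\|,\qquad\kappa_t=\frac{R_t^2}{\tau_t^2}+\sum_{i\in P_t}\Big(\frac{\tau_t}{|x_i^*|}\Big)^{2a-2}.$$
Sums over $t$ run over the times with $\tau_t\ge h_0$. At those times,
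$$R_t^2\le\kappa h_t^2,\qquad|B_t|\le C\kappa,\qquad\kappa_t\le C\kappa,\qquad\sum_t\kappa_t\le C\ell^2(k+\kappa).\tag{7}$$
The first three bounds follow from (4), which allows at most $4\kappa$ moduli in each interval $(h/2,h]$ with $h\ge h_0$. For the last, each entry contributes two geometric series of total size at most $C\ell^2$, and the noise contributes at most $C\ell^2\kappa$.

## 3. Gaussian estimates

We use the following standard facts [10, 15].

- The singular values of an $m\times d$ matrix, $d\le m$, with independent $\mathcal N(0,1/m)$ entries lie within $\sqrt{d/m}+s$ of $1$, except with probability $2e^{-ms^2/2}$. The bound for a wide matrix follows by transposition and scaling.
- A $1$-Lipschitz function of such entries exceeds its mean by $s$ with probability at most $e^{-ms^2/2}$.
- For such a matrix $\mathsf G$ and a fixed unit vector $p$, the variable $m/(p^{\mathsf T}(\mathsf G^{\mathsf T}\mathsf G)^{-1}p)$ is chi-squared with $m-d+1$ degrees of freedom.

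Consider a pair of sets $P=\{i:|x_i^*|>h\}$ and $B=\{i:h'<|x_i^*|\le h\}$ with $|B|\le\kappa\ell$. There are at most $(k+1)^2$ such pairs. Put
$$\mathsf M=(\mathsf A_P^{\mathsf T}\mathsf A_P)^{-1},\qquad\Pi=\mathsf I-\mathsf A_P\mathsf M\mathsf A_P^{\mathsf T},\qquad\omega=1-|P|/m,$$
and define a linear map $\mathsf H:\mathbb R^{n+1}\to\mathbb R^n$ by
$$(\mathsf Hz)_P=(\mathsf I-\omega\mathsf M)z_P+\omega\mathsf M\mathsf A_P^{\mathsf T}\bar{\mathsf A}z_{P^c},$$
$$(\mathsf Hz)_j=a_j^{\mathsf T}(\Pi\bar{\mathsf A}z_{P^c}+\mathsf A_P\mathsf Mz_P)-\omega z_j,\qquad j\notin P.$$
Let $Z(J)$ be the span of $x^*_{P^c}$ and the vectors supported in $J$. Finally, put
$$\nu(J)=\big(\ell|J\cap S|+L|J\setminus S|\big)/m.$$

**Lemma 3.1.** *With probability at least $1-Cm^6e^{-cm/L^2}$, the following hold for all such pairs $(P,B)$.*

*(a) We have $\|\mathsf A\mathsf A^{\mathsf T}-(n/m)\mathsf I\|\le C\sqrt{n/m}$, $\|\mathsf M\|\le C$ and $\|b\|\ge\|x^*\|/2$. Moreover,*
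$$\|\mathsf A_J\|^2\le C\Big(1+\frac{n\ell}{mL}\Big)\ \text{ if }|J|\le\frac{2n}L,\qquad\|\bar{\mathsf A}_{S\cup\{0\}\cup J}\|\le C\ \text{ if }|J|\le3f.$$

*(b) $\|\bar{\mathsf A}z\|\le(1+\delta/2)\|z\|$ for $z\in Z(B)$.*

*(c) If $\nu(J),\nu(J')\le1/\ell$ and $z\in Z(J)$, then*
$$\|(\mathsf Hz)_{J'}\|^2\le C\big(\alpha+\nu(J)+\nu(J')\big)\|z\|^2.$$

*(d) For every $p\in\Pi\operatorname{span}\{b,\,a_i:i\in B\}$,*
$$\sum_{j\in S^c}\Big(|a_j^{\mathsf T}p|-(1+\delta)^2\sqrt{L/m}\,\|p\|\Big)_+^2\le C\alpha\|p\|^2.$$

*Proof.* Parts (a) and (b) follow from the singular value bounds, $\omega_*\ge\varepsilon/2$, and union bounds. The logarithms of the numbers of sets $J$ in (a) are at most $Cn\ell/L$ and $C\chi m$, respectively.

For (c), fix unit vectors $z,z'$. We claim that
$$\mathbb P\big(|z'^{\mathsf T}\mathsf Hz|>s\big)\le Ce^{-cms^2},\qquad0<s\le1.$$
The form is a sum of four terms. For the term containing $\mathsf I-\omega\mathsf M$, use polarization and the chi-squared law above. For the term containing $\Pi$, use polarization and the fact that $m\|\Pi\bar{\mathsf A}p\|^2$ is chi-squared with $\omega m$ degrees of freedom for a unit vector $p$ supported in $P^c$. Given $\mathsf A_P$, each of the two mixed terms is a centered Gaussian with variance at most $\|\mathsf M\|/m$. This proves the claim.

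For $1\le j\le m$, we have $j\log(em/j)\le3\ell(j+m/L^2)$, and also $\log(n/m)\le L/2$. Thus the number of sets $J$ with prescribed $|J\cap S|$ and $|J\setminus S|$ is at most $\exp(Cm(\alpha+\nu(J)))$. A union bound over these cardinalities, the sets, and $1/4$-nets of the two unit spheres proves (c).

For (d), condition on the columns indexed by $S\cup\{0\}$. For a fixed unit vector $p$, let $\phi(p)$ be the distance from $\mathsf A_{S^c}^{\mathsf T}p$ to the cube of half-side $(1+\delta)\sqrt{L/m}$. A standard Gaussian $g$ satisfies $\mathbb E(|g|-s)_+^2\le e^{-s^2/2}$, so
$$\mathbb E\phi(p)^2\le(n/m)e^{-(1+\delta)^2L/2}\le e^{-\delta L}\le\alpha.$$
The subspace has dimension at most $\kappa\ell+1$. By concentration, $\phi\le C\sqrt\alpha$ on a $\delta/2$-net of its unit sphere, except with probability $e^{-\alpha m}$. The unit ball lies in $(1+\delta)$ times the convex hull of this net. Convexity of the distance gives (d). □

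The next lemma controls the wrongly activated columns. A small set of columns can be strongly correlated with the residual at one scale, but not at all scales. Let $\Pi_t$ be the projector associated with $P_t$, and let $\mathsf Q_t$ be the orthogonal projector onto the range of $\Pi_t\mathsf A_{B_t}$.

**Lemma 3.2.** *Outside a further event of probability at most $e^{-\chi m}$, every $J\subset S^c$ with $|J|\le f$ satisfies*
$$\sum_t\Big(\frac{\|\mathsf A_J^{\mathsf T}\Pi_tb\|^2}{\tau_t^2}+\kappa_t\|\mathsf A_J^{\mathsf T}\mathsf Q_t\|^2\Big)\le C(\ell^2f+\Theta).\tag{8}$$

*Proof.* Condition on the columns indexed by $S\cup\{0\}$, and assume Lemma 3.1(b), which involves only these columns. This fixes $\tau_t$, $\Pi_t$ and $\mathsf Q_t$, and gives $\|\Pi_tb\|\le2R_t$.

The square root of the left side of (8) is a seminorm of $\mathsf A_J$. Its squared Lipschitz constant in the Frobenius norm is at most
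$$\Big\|\sum_t\tau_t^{-2}\Pi_tbb^{\mathsf T}\Pi_t\Big\|+C\kappa\Big\|\sum_t\mathsf Q_t\Big\|.$$
The projectors $\Pi_t$ decrease. Hence, for $s\ge t$,
$$\frac{\langle\Pi_tb,\Pi_sb\rangle}{\tau_t\tau_s}=\frac{\|\Pi_sb\|^2}{\tau_t\tau_s}\le C\kappa q^{s-t}.$$
The first norm equals the norm of this Gram matrix, and is at most $C\kappa\ell^2$. Next, $B_t\subset P_{t+t_1}$ for $t_1=\lceil C\ell^2\rceil$. Therefore $\mathsf Q_t\le\Pi_t-\Pi_{t+t_1}$, and $\sum_t\mathsf Q_t\le t_1\mathsf I$. The squared Lipschitz constant is thus at most $C\kappa\ell^2$.

For fixed $J$, the expectation of the left side of (8) is at most
$$C\sum_t\kappa_t(f+\kappa)/m\le C(\ell^2f+\Theta).$$
It suffices to consider $|J|=\lfloor f\rfloor$, and there are at most $e^{fL}$ such sets. Concentration and a union bound add at most $C\kappa\ell^2fL/m\le C\ell^2f$, with failure probability $e^{-fL}=e^{-\chi m}$. □

## 4. Proof of the recovery theorem

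From now on, the conclusions of Lemmas 3.1 and 3.2 are assumed, and the argument is deterministic.

### 4.1. Decomposition of an iterate

Define the set of premature activations
$$F_t=\{j:\ j\notin P_s\cup B_s\text{ and }|c_j^s|>\tau_s\text{ for some }s<t\}.$$
At time $t$, we drop the time index where possible, and write
$$F=F_t\setminus(P\cup B),\qquad\Lambda=P\cup B\cup F.$$
The sets $P_s\cup B_s$ increase with $s$. By Lemma 1.2(a), every $j\notin\Lambda$ has therefore stayed within the convexity radius up to time $t$.

Put $u_j=v_jc_j$ for $j\in\Lambda$, and $u_j=0$ otherwise. Equation (2) becomes
$$\rho=\bar{\mathsf A}(x^*-u)-d,\qquad d=\Delta_t\rho,\qquad\Delta_t=\frac1\gamma\Big(\mathsf A\mathsf A^{\mathsf T}-\frac nm\mathsf I\Big)+\sum_{j\notin\Lambda}v_ja_ja_j^{\mathsf T}.$$
Define $z$ by $z_P=c_P$ and $z_{P^c}=(x^*-u)_{P^c}$. Solving the equation $c_P=\mathsf A_P^{\mathsf T}\rho$ for $(x^*-u)_P$ gives
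$$(x^*-u)_P=\mathsf M\big(z_P-\mathsf A_P^{\mathsf T}(\bar{\mathsf A}z_{P^c}-d)\big),\qquad\rho=\Pi(\bar{\mathsf A}z_{P^c}-d)+\mathsf A_P\mathsf Mz_P.\tag{9}$$

As in the analysis of message passing [2], we separate the correlations into a signal and an error:
$$c_j=\omega(x_j^*-u_j)+\zeta_j,\qquad1\le j\le n.$$
By (9),
$$\zeta_P=(\mathsf Hz)_P-\omega\mathsf M\mathsf A_P^{\mathsf T}d,\qquad\zeta_j=(\mathsf Hz)_j-a_j^{\mathsf T}\Pi d\quad(j\notin P).\tag{10}$$
For $j\in\Lambda$, the relation $u_j=v_jc_j$ gives
$$c_j=\frac{\omega x_j^*+\zeta_j}{1+\omega v_j},\qquad\max\{|u_j|,|x_j^*-u_j|\}\le|x_j^*|+\frac{|\zeta_j|}\omega.\tag{11}$$

Take $T=\lceil C\ell\rceil$ large enough for Lemma 1.2(b) with $\delta'=\delta/2$. Then $q^T\ge1-C/\ell$. Since $\tau_0\ge4\|b\|\ge2\|x^*\|$, the set $P_t$ is empty for $t\le T$. Define the set of delayed entries and its energy by
$$D_t=\{i\in P_t:\ |\zeta_i^s|>\delta\omega_*|x_i^*|/4\text{ for some }t-T\le s<t\},\qquad X_t=\|x^*_{D_t}\|^2/\tau_t^2.$$
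Note that $|D_t|\le X_t$.

If $i\in P_t\setminus D_t$, then throughout this time window we have $i\in P_s\cup B_s$ and
$$|\omega_sx_i^*+\zeta_i^s|\ge(1-\delta/4)\omega_*|x_i^*|\ge(1+\delta/2)\tau_s.$$
Formula (11) and Lemma 1.2(b) then give
$$v_i^t\ge c\gamma^{a-1}(|x_i^*|/\tau_t)^a,\qquad i\in P_t\setminus D_t.\tag{12}$$

We prove by induction that
$$|F_t|\le f,\qquad X_t\le\kappa,\qquad\|\Delta_t\|^2\le\alpha.\tag{13}$$
At $t=0$, this follows from $\mathsf W_0=\mathsf I$ and Lemma 3.1(a).

### 4.2. Estimates for one iteration

Assume (13) at time $t$. Put
$$\tilde\kappa_t=\kappa_t+X_t,\qquad\Phi_t=\|u_F\|^2/\tau^2,\qquad E_t=\alpha\tilde\kappa_t+\chi\Phi_t+X_t.$$
We split $z$ as
$$z=(x^*_{P^c}-u_B+c_D)-u_F+c_{P\setminus D}.\tag{14}$$
The first term belongs to $Z(B\cup D)$. Also $\nu(B\cup D)\le\alpha$ and $\nu(F)\le\chi$.

*Size of the error.* By (9), (10) and Lemma 3.1(a),
$$\|\rho\|+\|\zeta_P\|\le C\|z\|,\qquad\|d\|^2\le C\alpha\|z\|^2.$$
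Since $\gamma\ge e^{L/2}$, formulas (11) and (12) imply
$$\|c_{P\setminus D}\|^2\le C\gamma^{2-2a}(\kappa_t\tau^2+\|\zeta_P\|^2)\le\alpha(\kappa_t\tau^2+\|z\|^2).$$
Let $I=B\cup D\cup F$. Apply Lemma 3.1(c) to the first two terms of (14), and Lemma 3.1(a) to the last term and to $d$. This gives
$$\|\zeta_I\|^2\le C\chi(\|z\|^2+\kappa_t\tau^2).$$
On the other hand, (11) gives
$$\|z\|^2\le C(R_t^2+X_t\tau^2+\|\zeta_I\|^2)+\|c_{P\setminus D}\|^2.$$
Absorbing the small multiples of $\|z\|^2$, we obtain
$$\|z\|^2+\|\rho\|^2+\|u_{B\cup F}\|^2\le C\tilde\kappa_t\tau^2\le C\kappa\tau^2,\qquad\|\zeta_I\|^2\le C\chi\kappa\tau^2.\tag{15}$$

*Indices in the support.* Apply the same bounds to the three terms of (14) separately. For $J\subset S$ with $|J|\le\kappa+f$, this gives
$$\|\zeta_J\|^2/\tau^2\le C(\alpha+\ell|J|/m)\tilde\kappa_t+C\chi\Phi_t.\tag{16}$$
In particular,
$$Y_t:=\max_{J\subset S,\ |J|\le\kappa}\frac{\|\zeta_J\|^2}{\tau^2}\le C(\alpha\tilde\kappa_t+\chi\Phi_t)\le C\chi\kappa.\tag{17}$$
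Fix $c'>0$. For large $L$, fewer than $\lfloor\kappa\rfloor$ indices $i\in S$ can have $|\zeta_i|>c'\tau$, since otherwise (17) would fail. Consequently,
$$\sum_{i\in S:\ |\zeta_i|>c'\tau}\zeta_i^2\le Y_t\tau^2.\tag{18}$$
By (11) and (17), we also have $\|c_P\|^2+\|d\|^2\le CE_t\tau^2$.

*Indices outside the support.* Let $p=\Pi(b-\mathsf A_Bu_B)$. For $j\in S^c$, formula (10) reads
$$\zeta_j=a_j^{\mathsf T}p-(\mathsf Hu_F)_j+a_j^{\mathsf T}(\mathsf A_P\mathsf Mc_P-\Pi d).$$
Thus, for $J\subset S^c$ with $|J|\le2f$,
$$\|\zeta_J-\mathsf A_J^{\mathsf T}p\|^2\le CE_t\tau^2.\tag{19}$$
Lemma 3.1(b), (11) and (15) give
$$\|p\|\le(1+\delta/2)(R_t+\|\zeta_B\|/\omega)\le(1+\delta)\sqrt\kappa\,h_t.$$
By (6), the threshold in Lemma 3.1(d) therefore satisfies
$$(1+\delta)^2\sqrt{L/m}\,\|p\|\le\frac{(1+\delta)^4}{\sqrt{1+\varepsilon}}\,\tau\le(1-\delta)\tau.\tag{20}$$

*New activations.* An index $j\in F_{t+1}\setminus F_t$ has $u_j=0$ and $|c_j|>\tau$.

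If $j\in S$, then $|x_j^*|\le\delta\tau$, so $|\zeta_j|>(1-\delta)\tau$. By (18), there are at most $CY_t$ such indices.

If $j\notin S$, then $\zeta_j=c_j$. By (19), (20), Lemma 3.1(d) and $\|p\|^2\le C\tilde\kappa_t\tau^2$, any set $J$ of at most $2f$ such indices satisfies $\delta^2|J|\le CE_t$. Hence
$$\min\{|F_{t+1}\setminus F_t|,\lfloor2f\rfloor\}\le CE_t.\tag{21}$$

*Energy of the old activations.* Use (11) on $F$, with (16) on $F\cap S$ and (19) on $J=F\setminus S$. We have
$$\|\mathsf A_J^{\mathsf T}p\|\le\|\mathsf A_J^{\mathsf T}\Pi b\|+C\|\mathsf A_J^{\mathsf T}\mathsf Q_t\|\sqrt{\tilde\kappa_t}\,\tau,\qquad\|\mathsf A_J\|\le C.$$
It follows that
$$\Phi_t\le C\Big(\frac{\|x_F^*\|^2}{\tau^2}+\frac{\ell f}m\kappa_t+\frac{\|\mathsf A_J^{\mathsf T}\Pi b\|^2}{\tau^2}+\kappa_t\|\mathsf A_J^{\mathsf T}\mathsf Q_t\|^2+E_t\Big).\tag{22}$$

### 4.3. Summation over the iterations

Assume (13) up to time $t$. All sums below run over $s\le t$. By the definition of $D_s$ and (18),
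$$X_s\le C\sum_{s-T\le s'<s}Y_{s'},\qquad s\le t+1.\tag{23}$$
Together with (17), this gives $X_{t+1}\le C\ell\chi\kappa\le\kappa$.

Next, sum (22) over time. Every set $F_s$ is contained in $F_t$, so Lemma 3.2 applies with the single set $F_t\setminus S$. An index contributes to the first term of (22) only while $|x_i^*|\le\delta\tau_s$, so its total contribution is at most $C\ell^2$. Using (7), we obtain
$$\sum\Phi_s\le C\Big(\ell^3f+\Theta+\sum E_s\Big).$$
By (7), (17) and (23),
$$\sum E_s\le C\ell\sum(\alpha\tilde\kappa_s+\chi\Phi_s)\le C\ell\Theta+C\chi\ell^4f+C\ell(\alpha+\chi)\sum E_s.$$
The last term can be absorbed. Then (6) and $\chi=\ell^{-5}$ give
$$\sum E_s\le Cf/\ell.$$
By (21), it follows that $|F_{t+1}|\le Cf/\ell\le f$.

It remains to bound $\Delta_{t+1}$. For $j\notin\Lambda_{t+1}$, the numbers $\gamma v_j^{t+1}$ are bounded by a constant. By Lemma 1.2(a) and (15), their sum is at most
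$$C\|c^t\|^2/\tau_t^2\le C(n/m)\kappa\le Cn/L.$$
Arrange these numbers in decreasing order, in blocks of length $\lceil n/L\rceil$. The sum of the block maxima is then bounded by a constant. Lemma 3.1(a) gives
$$\|\Delta_{t+1}\|\le\frac C\gamma\Big(\sqrt{\frac nm}+\frac{n\ell}{mL}\Big)\le\frac{C\ell}L\le\sqrt\alpha.$$
This completes the induction.

Part (b) of the theorem follows from $|F_{t+1}|\le f$ and Lemma 1.2(a). For part (a), we have $x_j^{t+1}=u_j+c_j/\gamma$ on $\Lambda$, and $|x_j^{t+1}|\le C|c_j|/\gamma$ elsewhere. Hence, by (9) and (15),
$$\|x^{t+1}-x^*\|\le C\|c\|/\gamma+C\|z\|\le C\sqrt\kappa\,\tau_t.\qquad\square$$

**Remark 4.1.** The linear systems in (2) need not be solved exactly. A residual of norm at most $\gamma\|\lambda^t\|/L$ changes $d$ by at most $\|\rho\|/L$. The bound $\|d\|^2\le C\alpha\|\rho\|^2$ remains valid, and so does the theorem.

## 5. Examples

### 5.1. Example 1: beating ℓ¹ minimization

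Let $\sigma=\mu=0$ and $L=2\log(n/m)$. Suppose that $n/k\to\infty$ and $k\ge(\log n)^4$. For any fixed $\varepsilon>0$, the iteration recovers $x^*$ with probability tending to one from
$$m=\big\lceil(2\kappa(x^*)+\varepsilon k)\log(n/k)\big\rceil$$
measurements. To see this, apply Theorem 2.1 with $\kappa=\kappa(x^*)+\varepsilon k/4$ and a sufficiently small constant in place of $\varepsilon$. The terms $k$ and $\ell^6\sqrt{kL\kappa}$ in (5) are $o(kL)$.

If the nonzero entries are independent copies of a random variable $U$, the uniform law of large numbers gives
$$\frac{\kappa(x^*)}k\longrightarrow\sup_{h>0}\frac{\mathbb E[U^2;\,|U|\le h]}{h^2}.$$
This limit is $1/3$ for uniform amplitudes and approximately $0.214$ for Gaussian amplitudes. For ℓ¹ minimization, the corresponding constant is $1$. The same gain is obtained for every fixed $r<1$, although $L_0$ depends on $r$.

### 5.2. Example 2: recovery from (1+ε)k measurements

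Let $\sigma=0$, $L=\max\{L_0,2\log(n/m)\}$ and $\mu=e^{L/2}-n/m$. Suppose that $k\le(1-\varepsilon)m$, and that no octave $(h/2,h]$ contains more than $m/(L\ell^{13})$ of the moduli $|x_i^*|$. Then (4) holds with $h_0=0$ and $\kappa=2m/(L\ell^{13})$. For large $L_0$, condition (5) holds with $\varepsilon/2$ in place of $\varepsilon$. The signal is therefore recovered with the probability stated in Theorem 2.1.

For instance, fix the ratios $0<k/n<m/n\le1$, and draw the moduli independently from the log-uniform distribution on $[1,R]$. For a sufficiently large constant $R$, independent of $n$, recovery succeeds with probability tending to one. The inequality between the ratios cannot be reversed: if $m<k$, then $\mathsf A_S$ has a kernel, and a measurable decoder can recover only a null set of the signals supported on $S$.

### 5.3. Example 3: noisy data

Let $\sigma>0$, and suppose that $\kappa\ge m/L^2$ satisfies (5) and $\kappa(x^*)\le(1-\varepsilon)\kappa$. Then (4) holds with $h_0=\sigma\sqrt{m/(\varepsilon\kappa)}$. Stopping at the last $t$ with $\tau_t\ge h_0$ gives
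$$\|x^{t+1}-x^*\|\le C\sigma\sqrt m.$$
Thus the error is bounded by a constant multiple of the typical norm of the noise.

## 6. Conclusions

For Gaussian measurements, non-convex hyperpriors with slow continuation provably reduce the number of data needed for sparse recovery. The logarithmic factor multiplies $\kappa$, which is comparable to the largest number of entries in one octave, and no longer the full sparsity $k$. Almost all components outside the support remain within the convexity radius throughout the iteration, while the components in the support cross it approximately in order of size.

The result has limitations. It concerns each fixed signal, not all signals simultaneously. The constant $L_0$ produced by the proof is very large, so the numerical gains in Section 5 are asymptotic. The term $k$ in (5) is necessary, but we have not proved that the algorithm fails when $m$ is below $2\kappa(x^*)\log(n/m)$. We also do not know whether the last term in (5) can be removed. Coherent forward maps, such as those of deconvolution and tomography, are not covered.
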